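# Multitask LMS with Local Linear Equality Constraints: Exact Projection in $O(\delta+\sqrt N\log N)$ Rounds with Precomputed Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a connected network of $N$ agents with diameter $\delta$, whose tasks are coupled by linear equality constraints among mutual neighbors. We ask how long the network needs to compute the projection that a fusion center would apply. We prove that $O(\delta+\sqrt N\log N)$ rounds of local linear combinations suffice, in exact arithmetic and with time-varying weights designed in advance from the graph and the constraints. Each agent updates and broadcasts a constant number of vectors of the size of the largest task. The bound is independent of the degrees and of the conditioning of the constraints, and it holds for the pseudo-inverse of any matrix with the sparsity pattern of the network. It is optimal in the worst case, up to the logarithm. For bounded degrees and task sizes, a second precomputed scheme with more memory reaches accuracy $\varepsilon$ in $O(\delta\log N+\sqrt N\log^4N)$ rounds with messages of $O(\log(N/\varepsilon))$ bits. The first scheme yields a feasible LMS algorithm with step-size $\mu$. For temporally i.i.d. data with uniform regressor moment bounds, it is asymptotically unbiased and attains the centralized mean-square deviation whenever $\mu(\delta+\sqrt N\log N)\to0$.

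## I. Introduction

In multitask estimation over networks, each agent learns its own parameter vector from streaming data, and cooperation exploits known relations among these vectors. Motivated by network flows and discretized physical fields, Nassif, Richard, Ferrari, and Sayed [1] studied the problem

$$
\min_{w_1,\dots,w_N}\ \sum_{k=1}^N J_k(w_k)\quad\text{subject to}\quad \sum_{\ell\in\mathcal I_p}D_{p\ell}w_\ell+b_p=0\ \text{ for all }p. \tag{1}
$$

With $\mathcal N_k$ the neighborhood of agent $k$, including $k$, they imposed the following condition.

**Assumption 1** (Local constraints). The constraints are consistent, and $\mathcal I_p\subseteq\mathcal N_k$ whenever $k\in\mathcal I_p$.

Their benchmark is the centralized constrained LMS (CLMS) algorithm [2], which projects onto the whole feasible set. Their distributed algorithm averages projections onto individual constraints. In general, its iterates are therefore infeasible and biased. It was later shown that diffusion under subspace constraints attains the centralized mean-square deviation (MSD) as the step-size tends to zero on a fixed network [3]. How small the step-size must be depends on a spectral gap, which Assumption 1 does not control. The optimal first-order methods for affine constraints also have costs governed by condition numbers [4], [5].

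Graph filters with precomputed weights can instead compute projections in finitely many rounds [6]–[9]. Their length is usually reduced by numerical optimization. To our knowledge, the best general guarantee is linear in $N$, as given by the Cayley–Hamilton theorem [8]. For the special case of Laplacian systems, Forster *et al.* [10] obtain accurate solutions in $N^{o(1)}(\delta+\sqrt N)$ rounds. Their method needs no precomputation, but it relies on the Laplacian structure.

To see the role of Assumption 1, consider a star whose leaves are constrained to agree in pairs. The projection must pass one number per pair through the center, which takes order $N$ rounds if the center broadcasts a few numbers per round. These constraints violate Assumption 1. We show that the assumption alone reduces the worst-case time from order $N$ to order $\delta+\sqrt N$, up to a logarithm.

- Theorem 1 computes the centralized projection in $O(\delta+\sqrt N\log N)$ rounds, using precomputed weights and exact arithmetic.
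- Theorem 2 obtains the same time, up to logarithms, with short quantized messages. It assumes bounded degrees and task sizes and does not restrict memory.
- Theorem 3 analyzes an adaptive algorithm built on Theorem 1. For temporally i.i.d. data, it matches CLMS over a range of step-sizes that does not depend on the constraints.
- Theorem 4 gives lower bounds on networks of small diameter, including a statistical bound that covers nonlinear protocols with quantized messages.

The lower bounds use only equalities between neighbors. In the worst case, arbitrary local constraints thus cost at most a logarithmic factor more than averaging within clusters.

The algebraic starting point is the block Krylov–Hankel factorization of a sparse inverse, due to Eberly *et al.* [11], together with displacement structure [12], [13]. Two obstacles prevent a network from running that factorization. It moves order $N$ numbers across cuts that may be narrow, and it injects the same signal at distant agents simultaneously. We remove the first by a low-rank correction, using the graph tools of [14]–[16]. We remove the second by a Krylov basis lemma that allows arbitrary propagation delays (Lemma 5). Theorem 2 combines Räcke's hierarchy [17] with nested orthonormal bases as in [18]. The lower-bound networks are adapted from [19], [20].

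**Notation.** The Moore–Penrose inverse is $Y^\dagger$, and $\mathrm{col}\{\cdot\}$ stacks vectors. Norms are Euclidean or spectral. For a set $S$ of agents, $\partial S$ is the set of agents outside $S$ with a neighbor in $S$. Constants in $O(\cdot)$ are absolute, except in Theorem 2 and Appendix C.

## II. Problem Formulation and Centralized Solution

### A. Problem formulation and assumptions

The network is connected and undirected, with $N\ge2$. Each $w_k$ has at most $L$ entries. At iteration $i$, agent $k$ observes a regressor $x_k(i)$ and

$$d_k(i)=x_k^\top(i)w_k^o+z_k(i).$$

Its cost is $J_k(w_k)=\mathbb E|d_k(i)-x_k^\top(i)w_k|^2$. The vectors $w_k^o$ need not satisfy the constraints. One round of communication takes place per iteration. The following assumption is needed only for the performance analysis.

**Assumption 2** (Data). The network data are i.i.d. over time, with finite fourth moments. There are constants $0<\lambda_{\min}\le\lambda_{\max}$ and $\beta\ge0$ such that, for all $k$ and $v$, the matrix $R_k=\mathbb E\,x_k(i)x_k^\top(i)$ satisfies

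$$\lambda_{\min}I\preceq R_k\preceq\lambda_{\max}I,\qquad \mathbb E\|(x_k(i)x_k^\top(i)-R_k)v\|^2\le\beta^2\|v\|^2 .$$

### B. Centralized solution

Write the constraints as $Dw+b=0$, with $w=\mathrm{col}\{w_k\}$, and let $w^\star$ solve (1). The projection onto the feasible set is $y\mapsto Py-f$, where

$$P=I-D^\dagger D,\qquad f=D^\dagger b .$$

With $g_i(w)=\mathrm{col}\{x_k(i)[d_k(i)-x_k^\top(i)w_k]\}$, the CLMS recursion is

$$w(i+1)=P\big[w(i)+\mu\,g_i(w(i))\big]-f. \tag{2}$$

Only the multiplication by $P$ requires cooperation. When computing it, we pad every $w_k$ to length $L$ with unconstrained entries.

## III. Problem Reformulation and Distributed Solution

### A. Local filters

A *word* is a vector in $\mathbb R^L$, and a *register* holds one word. An $N\times N$ block matrix is *local* if its $(k,\ell)$ block vanishes for $\ell\notin\mathcal N_k$. A *filter* with $q$ registers and length $\tau$ is a sequence of local matrices $\mathcal A_1,\dots,\mathcal A_\tau$ with blocks of order $qL$. It *computes* the matrix

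$$\mathcal E^\top\mathcal A_\tau\cdots\mathcal A_1\mathcal E,\qquad \mathcal E=I_N\otimes\mathrm{col}\{I_L,0,\dots,0\}.$$

Thus, in each round, an agent broadcasts its registers and replaces them by linear combinations of the registers in its neighborhood. The weights do not depend on the input. They are designed once, and each agent keeps a table of its own weights.

**Theorem 1.** *There are absolute constants $q$ and $C$ with the following property. On every connected network, for every $L$ and every local matrix $A$ with blocks of order $L$, some filter with $q$ registers and length*

$$\tau\le C\,(\delta+\sqrt N\log N)$$

*computes $A^\dagger$. Under Assumption 1, the same holds for $P$.*

Throughout the proof, every computation uses $O(1)$ registers per agent, and inputs and outputs may occupy several registers. A bounded number of computations can be added or composed, at the sum of their lengths. Reversing and transposing the factors of a filter computes the transposed map.

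We use the identity

$$Y^\dagger=\lim_{\epsilon\downarrow0}(Y^\top Y+\epsilon I)^{-1}Y^\top. \tag{3}$$

If $Y-Y'$ has rank $r$, the corresponding inverses in (3) differ by a matrix of rank at most $2r$. Rank cannot increase in a limit, so

$$\operatorname{rank}(Y^\dagger-Y'^\dagger)\le3\operatorname{rank}(Y-Y'). \tag{4}$$

**Lemma 1** (Low rank). *On a rooted tree of depth $d$, a linear map of rank at most $rL$, with $O(1)$ input and output words per agent, can be computed in $O(r+d)$ rounds. In particular, on a connected set of $n$ agents, any linear map with $O(1)$ words per agent takes $O(n)$ rounds.*

*Proof.* Write the map as $\sum_{j=1}^rU_jV_j^\top$, where each factor has $L$ columns, and let $y$ be the input. In round $j+d-a$, each agent at depth $a$ takes its own term of $V_j^\top y$ and adds the partial sums formed by its children in the preceding round. The root obtains $V_j^\top y$ in round $j+d$. This word then descends one level per round. As it passes, each agent multiplies it by its block of $U_j$ and adds the result to its output. ∎

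The proof also shows that any list of words stored in the tree can be delivered to the root in a prescribed order, one per round, after a delay $d$.

### B. Problem reformulation

We first express $P$ through a local matrix. Select rows of $D$ that form a basis of its row space. A nonzero term in a nonzero maximal minor matches these rows to distinct columns in which they are nonzero. Place each row at the index of its matched column, and fill the other rows with zeros. This gives a square matrix $A$ with $\ker A=\ker D$. Each row now belongs to an agent involved in it, so $A$ is local by Assumption 1, and

$$P=I-A^\dagger A. \tag{5}$$

It remains to prove the statement about $A^\dagger$.

Set $m=\lceil\sqrt N\,\rceil$. Call a graph on $n$ agents *expanding* if $|\partial S|\ge|S|/m$ whenever $|S|\le n/2$. A *rearrangement* moves words between agents, with each agent the origin and the destination of $O(1)$ words.

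**Lemma 2** (Routing). *In an expanding graph on $n\ge2$ agents, any rearrangement takes $O(m\log n)$ rounds.*

This is a vertex version of the Leighton–Rao theorem [15], with bounded memory. Appendix A gives a proof.

We also use the balanced crown decomposition [14, Definition 6 and Theorem 7], with unit weights. It states that a connected graph on $n\ge m$ vertices can be partitioned into a *head*, a *crown*, and a *body*, some possibly empty, such that:

- the head has at most $n/m$ vertices, and no link joins the crown to the body;
- each component of the crown has fewer than $m$ vertices;
- the body is partitioned into connected sets with between $m$ and $3m$ vertices.

We call these last sets *cells*.

**Lemma 3** (Decomposition). *There is a set $X$ of at most $\sqrt N(1+\log_2N)$ agents such that the other agents split into groups with no links between them. Each group is of one of two types.*

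- *A small group is connected and has fewer than $m$ agents.*
- *A large group is a disjoint union of at most $m$ cells.*

*Rearrangements within the large groups can be performed simultaneously in $O(m\log N)$ rounds.*

*Proof.* We use the usual recursive cutting argument [21]. While some component is not expanding, choose a violating set $S$ in it and delete $\partial S$. Charge $1/m$ to each agent of $S$, which pays for the deletion. The component containing a charged agent shrinks by at least half. Hence at most $(N/m)\log_2N$ agents are deleted. Put them in $X$.

Remaining components with fewer than $m$ agents are small groups. Apply the crown decomposition to each other component. Add its head to $X$, declare the components of its crown small groups, and declare its body a large group. The heads contain at most $N/m$ agents, and there are at most $N/m\le m$ cells.

Each large group lies in its own expanding component. Lemma 2 applies there, with the head and crown acting as relays. ∎

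### C. Inversion within a large group

Fix a large group with $s\le m$ cells, and let $h=3m$. An *array* is a vector $c=\mathrm{col}\{c_1,\dots,c_h\}$, where $c_j$ consists of $s$ words $c_{1,j},\dots,c_{s,j}$. We store $c_{p,1},\dots,c_{p,h}$ in cell $p$, with at most three words per agent.

**Lemma 4** (Toeplitz matrices). *Let $T$ be an $h\times h$ block Toeplitz matrix with blocks of order $sL$. Then $T^\dagger$ can be applied to an array in $O(m\log N)$ rounds.*

*Proof.* We first apply $T$ itself. Embed it in a block circulant matrix with $2h$ block rows, and store each complex word in two registers. The Fourier transform in $j$ acts within each cell, so it takes $O(m)$ rounds by Lemma 1. At each of the $2h$ frequencies, a matrix must then be applied to $s$ words.

Assign at most $\lceil2h/s\rceil$ frequencies to each cell. A cell then needs at most $2h+s\le7m$ complex words, so moving them there is a rearrangement. Apply the matrices by Lemma 1, move the words back, and invert the transform. The total is $O(m\log N)$ rounds.

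We now express $T^\dagger$ through block Toeplitz matrices, by a displacement argument [12], [13]. Let $Z$ be the cyclic block shift and put $\nu(Y)=\operatorname{rank}(ZY-YZ)$. The matrix $ZT-TZ$ is supported on one block row and one block column, so $\nu(T)\le2sL$. The function $\nu$ is subadditive under products. It is unchanged by inversion, by adding $\epsilon I$, and, since $Z$ is orthogonal, by transposition. By (3), $\nu(T^\dagger)\le6sL$.

Let $Z_-$ be $Z$ with its corner block negated. Since $Z-Z_-$ has rank $sL$,

$$T^\dagger-ZT^\dagger Z_-^\top=\sum_{i=1}^7G_iV_i^\top$$

for some $G_i,V_i$ with $sL$ columns. Multiply by $Z^j$ on the left and $(Z_-^\top)^j$ on the right, and sum over $0\le j<h$. The sum telescopes. Since $Z^h=I$ and $Z_-^h=-I$,

$$2T^\dagger=\sum_{i=1}^7\,[G_i,ZG_i,\dots,Z^{h-1}G_i]\,[V_i,Z_-V_i,\dots,Z_-^{h-1}V_i]^\top .$$

All fourteen factors are block Toeplitz. ∎

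A signal issued by the root of a cell reaches different agents at different times. They cannot buffer it until all have received it, because they have only $O(1)$ registers. The next lemma shows that these delays are harmless. The case of equal classes without delays is covered by [11, Theorem 2.1].

**Lemma 5** (Krylov bases with delays). *Let $W$ be symmetric positive definite. Partition its indices into classes, and give each index $v$ an integer $a_v\ge0$. There are a positive diagonal matrix $\Lambda$ and scalars $\gamma_v$ such that, with*

$$B=\Lambda W\Lambda,\qquad u_{\mathcal C}=\sum_{v\in\mathcal C}\gamma_vB^{a_v}e_v,$$

*the vectors $B^ju_{\mathcal C}$, over all classes $\mathcal C$ and $1\le j\le|\mathcal C|$, form a basis. Here $e_v$ is the $v$-th coordinate vector.*

The proof is in Appendix B.

**Lemma 6** (Inversion). *Let $W$ be a symmetric positive definite matrix on a large group that can be applied within the group in $O(1)$ rounds. Then $W^{-1}$ can be applied in $O(m\log N)$ rounds.*

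*Proof.* Choose a rooted spanning tree in each cell. Let $p(k)$ be the cell of agent $k$, and let $t_k<h$ be its depth. For each cell and each $l\le L$, the $l$-th coordinates of its agents form one class. Give the coordinates of agent $k$ the exponent $a_v=h-t_k$.

Apply Lemma 5. Collect the $sL$ vectors $u_{\mathcal C}$ as the columns of $U$, and let $\Gamma=\mathrm{diag}\{\gamma_v\}$. Each class has at most $h$ elements, so

$$K=[BU,B^2U,\dots,B^hU]$$

has full row rank. Setting $c_{p,j}=0$ for $j\notin\{1,\dots,h\}$, we have

$$Kc=\sum_{n=1}^{2h}B^n\,\Gamma\,\mathrm{col}\{c_{p(k),\,n-h+t_k}\}_k .$$

Evaluate this by Horner's rule, starting from $y=0$:

$$y\leftarrow B\big(y+\Gamma\,\mathrm{col}\{c_{p(k),\,n-h+t_k}\}_k\big),\qquad n=2h,\dots,1. \tag{6}$$

At step $2h$, every agent other than a root needs the zero word. At each later step, it needs the word that its parent used in the preceding step. The root of cell $p$ needs $c_{p,h},c_{p,h-1},\dots$ in this order, and the pipeline of Lemma 1 supplies them. Each step takes $O(1)$ rounds. Thus $K$, and by transposition $K^\top$, can be applied in $O(m)$ rounds.

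Let $J$ reverse the order of $c_1,\dots,c_h$, which is an operation within cells. The matrix $K^\top BK$ has blocks $U^\top B^{i+j+1}U$, so $T=JK^\top BK$ is block Toeplitz. In $TT^\dagger T=T$, cancel $JK^\top$ on the left and $K$ on the right. This gives $BKT^\dagger JK^\top B=B$, and therefore

$$\boxed{\,W^{-1}=\Lambda\,K\,T^\dagger J\,K^\top\Lambda\,} \tag{7}$$

Lemma 4 completes the proof. ∎

### D. Distributed projection

*Proof of Theorem 1.* Take $X$ from Lemma 3. Obtain $A'$ from $A$ by setting the block rows and columns indexed by $X$ to zero. By (4), $A^\dagger-A'^\dagger$ has rank at most $6L|X|$. Lemma 1, on a breadth-first tree of the network, applies this correction in $O(\delta+\sqrt N\log N)$ rounds.

The matrix $A'$ is block diagonal over the groups, and so is $A'^\dagger$. Small groups take $O(m)$ rounds by Lemma 1.

Let $A_0$ be the block of a large group. Suppose that $F$ is a local matrix on this group whose nonzero rows are independent. If $E$ is the coordinate projector onto the indices of its zero rows, then

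$$F^\dagger=F^\top(FF^\top+E)^{-1}.$$

By Lemma 6, this takes $O(m\log N)$ rounds.

Choose a row basis and a column basis of $A_0$. Let $F_1$ retain only the chosen rows, let $F_2^\top$ retain only the chosen columns, and let $F_3$ retain only their intersection, which is an invertible submatrix. All three are matrices of the kind just treated. Moreover $A_0F_3^\dagger A_0=A_0$, since this submatrix has the rank of $A_0$. Hence

$$A_0^\dagger=(A_0^\dagger A_0)F_3^\dagger(A_0A_0^\dagger)=(F_1^\dagger F_1)\,F_3^\dagger\,(F_2^\dagger F_2).$$

Running the groups in parallel and adding the correction computes $A^\dagger$. The claim for $P$ follows from (5). ∎

The weights from Lemma 5 can be very large, and we make no claim about the numerical stability of this filter. The next theorem shows that, for bounded degrees, square-root time does not depend on messages of unlimited precision.

**Theorem 2.** *Let Assumption 1 hold, and let $L$ and the degrees be bounded by constants. For $0<\varepsilon<1/2$, there is a protocol with precomputed coefficients that, for every $\|y\|\le1$, returns $Py$ with error at most $\varepsilon$ in*

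$$O(\delta\log N+\sqrt N\log^4N)$$

*rounds. Each agent sends $O(\log(N/\varepsilon))$ bits per round. Local memory and computation are unrestricted. The implied constants depend only on $L$ and the maximum degree.*

The proof is in Appendix C.

### E. Adaptive algorithm

Let $\tau$ be the length of a filter computing $P$, and give each agent its block of $f$ together with its weights. We hide the delay of the filter by mini-batching and interlacing, as is done for distributed averaging in [22].

Divide time into frames $n=0,1,\dots$ of $\tau$ iterations. Start from $\phi(0)=\phi(1)=-f$, and run

$$
\begin{aligned}
\psi(n)&=\phi(n)+2\mu\sum_{i\in\text{frame }n}g_i(\phi(n)),\\
\phi(n+2)&=P\psi(n)-f,\\
\hat w(n)&=\tfrac12\,[\phi(n)+\phi(n-1)],\qquad n\ge1 .
\end{aligned}\tag{8}
$$

The first line is computed during frame $n$, without communication. The second is computed by the filter during frame $n+1$. Every sample is used, each agent needs $O(1)$ registers, and every $\hat w(n)$ satisfies all the constraints.

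## IV. Performance Analysis Relative to $w^\star$

Let $R=\mathrm{diag}\{R_k\}$, and let $H$ be the restriction of $PR$ to $\ker D$. It is symmetric, with eigenvalues in $[\lambda_{\min},\lambda_{\max}]$. Optimality of $w^\star$ implies that $s_i=Pg_i(w^\star)$ has zero mean. Let $\Sigma$ be its covariance on $\ker D$, and define

$$\zeta=\frac\mu2\operatorname{tr}(H^{-1}\Sigma),\qquad \rho=\mu\tau\lambda_{\max}+\beta\sqrt{2\mu/\lambda_{\min}}.$$

We omit the usual factor $1/N$ in the MSD, since only ratios matter.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\rho\le1/2$. Then algorithm (8) satisfies $\mathbb E\hat w(n)\to w^\star$, and every limit point of $\mathbb E\|\hat w(n)-w^\star\|^2$ lies in*

$$\big[(1-2\rho)^2\zeta,\ (1+2\rho)^2\zeta\big].$$

*The same holds for CLMS. In particular, take the filter of Theorem 1 and keep $\lambda_{\min},\lambda_{\max},\beta$ fixed. The two steady-state MSDs then agree up to a factor $1+o(1)$ as $\mu(\delta+\sqrt N\log N)\to0$, uniformly over networks and constraints.*

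The following three subsections give the proof.

### A. Network error vector recursion

Put $\tilde\phi(n)=\phi(n)-w^\star\in\ker D$, $\eta=2\mu\tau$, and $R(i)=\mathrm{diag}\{x_k(i)x_k^\top(i)\}$. From (8),

$$\tilde\phi(n+2)=(I-\eta H)\tilde\phi(n)+2\mu\sum_{i\in\text{frame }n}\big[s_i-P(R(i)-R)\tilde\phi(n)\big]. \tag{9}$$

Given the earlier frames, the summands are i.i.d. with zero mean. The even and odd subsequences use disjoint data and are independent.

### B. Mean behavior analysis

Since $\rho\le1/2$, we have $\eta\lambda_{\max}\le1$. Over $2\tau$ iterations, the mean error along an eigenvector of $H$ with eigenvalue $\lambda$ is multiplied by

$$1-2\mu\tau\lambda\in\big[0,(1-\mu\lambda)^{2\tau}\big].$$

The mean error therefore tends to zero, and each mode contracts at least as fast as in CLMS.

### C. Mean-square-error behavior analysis

Let $\epsilon=\beta\sqrt{2\mu/\lambda_{\min}}\le1/2$. By (9),

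$$\mathbb E\|\tilde\phi(n+2)\|^2\le(1-\eta\lambda_{\min}+4\mu\eta\beta^2)\,\mathbb E\|\tilde\phi(n)\|^2+4\mu\eta\operatorname{tr}\Sigma .$$

Since $4\mu\beta^2\le\lambda_{\min}/2$, the quantity $\sigma^2=\limsup_n\mathbb E\|\tilde\phi(n)\|^2$ is finite.

Unroll (9). The error is a vanishing initial term plus two sums, each with mutually orthogonal terms. The mean square of the sum containing the $s_i$ tends to

$$2\mu\eta\sum_{j\ge0}\operatorname{tr}\big((I-\eta H)^{2j}\Sigma\big)=2\mu\operatorname{tr}\big(H^{-1}(2I-\eta H)^{-1}\Sigma\big),$$

which lies between $2\zeta$ and $2\zeta/(1-\mu\tau\lambda_{\max})$. The mean square of the other sum has upper limit at most

$$2\mu\eta\beta^2\sigma^2\sum_{j\ge0}(1-\eta\lambda_{\min})^{2j}\le\epsilon^2\sigma^2 .$$

Minkowski's inequality gives

$$\sigma\le\frac{\sqrt{2\zeta}}{(1-\epsilon)\sqrt{1-\mu\tau\lambda_{\max}}}\le\frac{\sqrt{2\zeta}}{1-\rho}\le(1+2\rho)\sqrt{2\zeta},$$

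$$\liminf_n\big(\mathbb E\|\tilde\phi(n)\|^2\big)^{1/2}\ge\sqrt{2\zeta}-\epsilon\sigma\ge(1-2\rho)\sqrt{2\zeta}.$$

The two subsequences are independent and their means vanish in the limit. Hence

$$\mathbb E\|\hat w(n)-w^\star\|^2=\tfrac14\big(\mathbb E\|\tilde\phi(n)\|^2+\mathbb E\|\tilde\phi(n-1)\|^2\big)+o(1),$$

which proves the claim for (8).

For CLMS there is one sequence, with matrix $I-\mu H$ and one summand weighted by $\mu$. The mean square of the first sum tends to $\mu\operatorname{tr}(H^{-1}(2I-\mu H)^{-1}\Sigma)$, which lies between $\zeta$ and $\zeta/(1-\mu\tau\lambda_{\max})$. Boundedness and the bound $\epsilon^2\sigma^2$ on the second sum follow as before. The same inequalities then hold with $\zeta$ in place of $2\zeta$. ∎

## V. Performance Limits

We now allow general protocols. In each round, every agent acquires one sample and broadcasts one message, computed from its data and the messages received earlier. Memory, computation, and prior knowledge of the network are unrestricted. A protocol has *width $q$* in either of two cases:

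- every message consists of $q$ bits; or
- every message consists of $q$ real numbers that, for fixed regressors, are affine functions of the observations.

For a suitable $q$, the second case includes (8) and the algorithm of [1].

**Theorem 4.** *Let $q\ge1$ be an integer and let $c\ge2$ be a power of two. There is a network of diameter $2$ with $c=\Theta(\sqrt{N/q})$, and a network of maximum degree $3$ and diameter $O(\log N)$ with $c=\Theta(\sqrt{N/(q\log N)})$. Each has scalar tasks and constraints satisfying Assumption 1, for which the following statements hold.*

*(a) Every filter with $q$ registers that computes $P$ has length at least $c-1$.*

*(b) There is a data model, with $w^o$ drawn at random from the feasible set, in which every protocol of width $q$ has MSD at least $c/(8t)$ times that of centralized least squares, at every time $1\le t\le c$.*

*Proof.* Take $r$ disjoint paths of $c$ agents, and constrain consecutive agents on each path to agree. The $j$-th agents of the paths form column $j$.

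For the first network, add a hub adjacent to all these agents, and set $\kappa=1$ and $r=2qc$. For the second, list the agents column by column and make them the leaves of a complete binary tree. Set $\kappa=2\log_2(rc)$, where $r$ is the least power of two with $r\ge4qc\log_2(rc)$. Constrain the tasks of all added agents to be zero. In both cases $r\ge2\kappa qc$, and the sizes are as stated.

Fix a column and a time $t$. For $0\le i\le t$, let $\mathcal U_i$ consist of the columns at most $t-i$ positions from it. In the second network, include also the tree nodes all of whose leaves lie in those columns.

A neighbor of $\mathcal U_i$ outside $\mathcal U_{i-1}$ is either the hub or the parent of a maximal complete subtree in $\mathcal U_i$. An interval of leaves has at most two such subtrees of each height. So there are at most $\kappa$ such neighbors. By induction on $i$, the output of the fixed column at time $t$ is determined by the data in $\mathcal U_0$ and at most $\kappa t$ outside messages.

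(a) The block of $P$ from column $c$ to column $1$ is $I_r/c$, of rank $r$. Suppose that $\tau<c-1$ and that the input is supported on column $c$. For column $1$, the data in $\mathcal U_0$ then vanish. Its output is a linear function of at most $\kappa q\tau<r$ scalars, a contradiction.

(b) Let the common values $\theta_1,\dots,\theta_r$ on the paths and all the noises be independent standard Gaussian variables. Let the regressors be independent random signs. Centralized least squares averages $x_k(i)d_k(i)$ along each path and has total error $r/t$.

Fix a column, and condition on all regressors and on the data in $\mathcal U_0$. These contain at most $(2t+1)t$ samples from each path. The $\theta_j$ remain independent and Gaussian, with variances at least $v=1/(4t^2)$.

With affine messages, further conditioning on the outside messages lowers the covariance by a matrix of rank at most $\kappa qt\le r/2$. The remaining trace is at least $rv/2$.

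With binary messages, this conditioning lowers the differential entropy by at most $\kappa qt\le r/2$ bits. The Gaussian maximum-entropy bound gives an error of at least $rv\,2^{-2\kappa qt/r}\ge rv/2$.

Summing over the $c$ columns gives a total error of at least $rc/(8t^2)$. ∎

On every network, the consensus constraints require $\delta$ rounds. Attaching a path to the hub does not affect the proof of (a). For fixed $q$, the worst-case filter length is therefore $\Omega(\delta+\sqrt N)$, and Theorem 1 is optimal up to its logarithm.

The step-size range of Theorem 3 has a similar limit. In the model of (b), CLMS started at zero has error at most $(1-\mu)^{2t}rc+\mu r$. Suppose that $2\ln N/c\le\mu\le1$, and take $t=\lceil\mu^{-1}\ln N\rceil\le c$. The CLMS error is then at most $2\mu r$, so any protocol of width $q$ is worse by a factor of at least

$$\frac{\mu c}{64\ln^2N}.$$

For fixed $q$, no such protocol follows the centralized learning curve on these networks once $\mu$ exceeds $N^{-1/2}$ by a sufficiently large polylogarithmic factor.

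## VI. Conclusion and Perspectives

With precomputed weights, local linear equality constraints can be enforced exactly in a time of order $\delta+\sqrt N$, up to a logarithm, whatever their conditioning. This time is necessary in the worst case. Under Assumption 2, it determines a range of step-sizes in which a feasible distributed algorithm has no asymptotic bias and performs as the fusion center does.

Three questions remain open. We do not know whether the logarithm in Theorem 1 is needed. We do not know whether constant memory and short quantized messages can be achieved together. Finally, both constructions use a one-time design based on all the constraints, and it would be useful to update this design locally when a constraint changes.

## Appendix A: Proof of Lemma 2

By König's edge-coloring theorem, a rearrangement splits into $O(1)$ partial permutations. It suffices to route one permutation $\pi$.

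Give the vertices positive integer weights $y_u$ with total at most $2n$. The weight of a path includes both ends. We first show that all vertices can be joined to one vertex by paths with $O(m\log n)$ vertices each and total weight $O(nm\log n)$.

*A large ball.* Choose a vertex $v$, and let $d(u)$ be the least weight of a path from $v$ to $u$. For integers $r\ge0$, define

$$S_r=\{u:d(u)\le r\},\qquad F_r=\{u:d(u)-y_u\le r<d(u)\},\qquad V_r=\sum_{j<r}|F_j|.$$

Then $\partial S_r\subseteq F_r$, $V_1=1$, and $V_r\le y(S_r\cup F_r)\le2n$. Since $V_{r+1}=V_r+|F_r|$, some positive $r=O(m\log n)$ satisfies $|F_r|\le V_r/(16m)$. Remove $S_r\cup F_r$, which contains $v$, and repeat in the remaining graph.

The removed sets $F_r$ contain at most $n/(8m)$ vertices in total, and they contain the boundary of every removed $S_r$. If each $S_r$ had at most $n/2$ vertices, some union of them would have between $n/4$ and $n/2$ vertices. That union would violate expansion. Hence one of these sets, $S$, has more than $n/2$ vertices. Its vertices are joined to its center by paths of weight, and thus length, $O(m\log n)$.

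*The remaining vertices.* Let $U_0$ be the complement of $S$, and start with the weights $y$. At stage $j$, let $F'_j$ consist of the vertices of $U_j$ with a neighbor outside $U_j$. Expansion of $U_j\setminus F_j'$ gives $|U_j|\le(m+1)|F'_j|$.

Let $\Delta_j$ be a median of the current weights on $F'_j$. Subtract it from these weights, truncating at zero, and remove the vertices that reach zero to form $U_{j+1}$. At least half of $F'_j$ is removed, so there are $O(m\log n)$ stages. The total weight drops by at least $|F'_j|\Delta_j/2$ at stage $j$.

Suppose that a vertex first belongs to $F'_i$ at stage $i$ and is removed at stage $j$. Its original weight is at most $\Delta_i+\dots+\Delta_j$. It has a neighbor removed at stage $i-1$, or a neighbor in $S$ if $i=0$. By induction, it reaches $S$ through at most $j+1$ vertices outside $S$, of total weight at most $\Delta_0+\dots+\Delta_j$. Summing over all vertices gives at most

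$$\sum_j|U_j|\Delta_j\le(m+1)\sum_j|F'_j|\Delta_j\le4(m+1)n .$$

This proves the claim. By concatenating paths and erasing loops, we join every $u$ to $\pi(u)$ with the same bounds, up to a factor of two.

*Congestion.* Given a probability vector $z$ on the vertices, take $y_u=\lfloor nz_u\rfloor+1$. The resulting paths have $z$-weighted average load $O(m\log n)$. By the minimax theorem, some distribution over systems of paths of length $O(m\log n)$ has expected load $O(m\log n)$ at every vertex. Draw the paths independently from their marginals. A Chernoff bound and a union bound give a system with maximum vertex load $O(m\log n)$.

*Scheduling.* Leighton, Maggs, and Rao [16] prove the following. Packets on edge-simple paths of length at most $d$, with at most $c$ paths on any edge, can be delivered in $O(c+d)$ steps. At most one packet crosses an edge per step, and $O(1)$ packets wait at the end of each edge.

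Apply this theorem to an auxiliary star with center $*$ and arcs $(v,*)$ and $(*,v)$ for each agent $v$. Replace each path $v_1,v_2,\dots$ by the edge-simple path $v_1,*,v_2,*,\dots$. Store packets waiting on either arc of $v$ at agent $v$. Crossing $(*,v_{j+1})$ is then a transmission between the neighbors $v_j$ and $v_{j+1}$. Each agent holds $O(1)$ words throughout, so the schedule is a filter of length $O(m\log n)$. ∎

## Appendix B: Proof of Lemma 5

List each class as $v_1,v_2,\dots$ so that $a_i:=a_{v_i}$ is nondecreasing. Give $v_i$ the *level* $n(v_i)=a_i+i$. For a parameter $t\to\infty$, set

$$\Lambda=\mathrm{diag}\{t^{n(v)/2}\},\qquad \gamma_{v_i}=t^{\,\omega_i-a_i^2/2},\qquad \omega_i=a_1+\dots+a_i-ia_i .$$

In this appendix, asymptotic notation refers to $t$, with everything else fixed.

Choose $0<\alpha\le\alpha'$ with $\alpha I\preceq W\preceq\alpha'I$. Then $\alpha\Lambda^2\preceq B\preceq\alpha'\Lambda^2$. For large $t$, the intervals $[\alpha t^n,\alpha't^n]$ are disjoint. By the min–max theorem, the $n$-th interval contains as many eigenvalues of $B$ as there are indices of level $n$. Let $\Pi_n$ be the corresponding spectral projector, and let $E_n$ be the coordinate projector onto level $n$. Both are zero if the level is empty.

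A unit vector $x$ in the range of $\sum_{n'\le n}\Pi_{n'}$ satisfies

$$\alpha\sum_vt^{n(v)}x_v^2\le x^\top Bx\le\alpha't^n .$$

Its squared norm on the levels above $n$ is thus $O(1/t)$. Since the ranks agree, $\sum_{n'\le n}\Pi_{n'}\to\sum_{n'\le n}E_{n'}$. Hence $\Pi_n\to E_n$.

Define $\Phi=\sum_nt^{n^2/2}B^{-n}\Pi_n$. For any integer $r$,

$$t^{-r^2/2}\,\Phi B^r=\sum_nt^{(n^2-r^2)/2}B^{r-n}\Pi_n\longrightarrow E_r. \tag{10}$$

Indeed, the term $n=r$ equals $\Pi_r$, and every other term has norm $O(t^{-(n-r)^2/2})$.

Fix a class $\mathcal C$ and $1\le j\le|\mathcal C|$. Applying (10) with $r=a_i+j$ gives

$$\Phi B^ju_{\mathcal C}=t^{j^2/2}\sum_it^{\,\omega_i+ja_i}\big(E_{a_i+j}\,e_{v_i}+o(1)\big).$$

Since $v_i$ has level $a_i+i$, the vector $E_{a_i+j}e_{v_i}$ equals $e_{v_j}$ when $i=j$ and vanishes otherwise. Since the $a_i$ are nondecreasing,

$$\omega_i+ja_i=a_1+\dots+a_i+(j-i)a_i\le a_1+\dots+a_j,$$

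with equality at $i=j$. Therefore

$$t^{-j^2/2-(a_1+\dots+a_j)}\,\Phi B^ju_{\mathcal C}\longrightarrow e_{v_j}.$$

As $\mathcal C$ and $j$ vary, these limits run through the standard basis. So the vectors $B^ju_{\mathcal C}$ form a basis for all sufficiently large $t$. ∎

## Appendix C: Proof of Theorem 2

Let $e(S)$ be the number of links leaving $S$. Räcke's theorem [17] provides a tree of *clusters* of height $O(\log N)$. Its root is the whole network, its leaves are single agents, and the children of a cluster partition it. Any multicommodity demand that sends at most $e(S)$ units across the boundary of each cluster $S$ can be routed fractionally with load $\alpha=O(\log^3N)$ on every link.

*Nested bases.* Delete from the matrix $A$ in (5) the blocks joining $S$ to its complement $S^c$. This change has rank at most $2Le(S)$ and makes $A$ block diagonal. By (4) and (5),

$$\operatorname{rank}P_{S,S^c}\le8Le(S).$$

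Let the columns of $Q_S$ be an orthonormal basis of the range of $P_{S,S^c}$, and define

$$\xi_S=Q_S^\top y_S,\qquad \chi_S=Q_S^\top P_{S,S^c}\,y_{S^c}.$$

These vectors have norm at most one and $O(e(S))$ entries. They are empty at the root.

Let $S$ have children $S_i$, and put $Q=\mathrm{diag}\{Q_{S_i}\}$ and $P_S^\circ=P_{S,S}-\mathrm{diag}\{P_{S_i,S_i}\}$. The ranges of $Q_S$ and of the symmetric matrix $P_S^\circ$ lie in the range of $Q$. Hence

$$
\begin{aligned}
\xi_S&=Q_S^\top Q\,\mathrm{col}\{\xi_{S_i}\},\\
\mathrm{col}\{\chi_{S_i}\}&=Q^\top Q_S\,\chi_S+Q^\top P_S^\circ Q\,\mathrm{col}\{\xi_{S_i}\}.
\end{aligned}\tag{11}
$$

Each of the three coefficient matrices has norm at most one. For the last, note that $P_S^\circ$ is a difference of two matrices between $0$ and $I$.

We evaluate the first line from the leaves upward and the second from the root downward. Agent $k$ then outputs

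$$(Py)_k=P_{kk}y_k+Q_{\{k\}}\chi_{\{k\}}.$$

It suffices to process all clusters at one depth in $O(\delta+\alpha\sqrt N)$ rounds.

*Ports.* A *port* of $S$ is a pair consisting of an agent in a child $S_i$ and an incident link that leaves $S_i$. Store $\xi_{S_i}$ and $\chi_{S_i}$ at the ports in $S_i$, with $O(1)$ entries per port. The pairs that store $\xi_S$ and $\chi_S$ are among the ports of $S$. Each line of (11) is thus a linear map on $O(1)$ scalars per port. At one depth, each agent has $O(1)$ ports.

If $S$ has $n_S$ ports, place a demand $1/n_S$ on every ordered pair of them. Do this for all clusters at the given depth. A cluster $S'$ can separate two ports of $S$ only if it lies within a child of $S$. In that case, the link of each port in $S'$ leaves $S'$. The demand across the boundary of $S'$ is therefore at most $2e(S')$.

Räcke's theorem now gives each port a random path to a uniformly distributed port of its cluster. The total expected load on each link is $O(\alpha)$, so the expected path lengths sum to $O(\alpha N)$.

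Call a port *bad* if its path is longer than $\sqrt N$ with probability greater than $1/4$, and *good* otherwise. There are $O(\alpha\sqrt N)$ bad ports. We handle their rows and columns by the pipeline of Lemma 1 on a breadth-first tree of the network. Each of their inputs is broadcast, and the remaining contributions to each of their outputs are accumulated. This takes $O(\delta+\alpha\sqrt N)$ rounds.

*Good ports.* Take two good ports of one cluster, and restrict their path distributions to lengths at most $\sqrt N$. Their endpoint measures have mass at least $3/4$ and are dominated by the uniform measure. The minimum of the two measures therefore has mass at least $1/2$.

Draw a common endpoint from this minimum, normalized, and draw the two short paths conditionally on it. This joins the ports by a path of length at most $2\sqrt N$. The law of each half is at most twice its original law.

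Consequently, an exchange in which each good port sends and receives $O(\sqrt N)$ scalars within its cluster has expected link load $O(\alpha\sqrt N)$. A Chernoff bound and the scheduling theorem of [16] give a fixed schedule of length $O(\alpha\sqrt N)$.

If a cluster has $n\ge1$ good ports, split the remaining matrix into $g\times g$ nearly equal blocks, with $g=\lfloor\sqrt n\rfloor$. Assign the blocks to distinct good ports. One exchange delivers the inputs of each block, and a second returns its partial sums. In each, a port handles $O(\sqrt n)=O(\sqrt N)$ scalars. This proves the bound for one depth, and hence the stated number of rounds.

*Precision.* Each transmitted scalar is an entry of a vector in (11) or a partial sum in one of its products. It is therefore $O(1)$ in magnitude. Rounding transmissions to precision $\varepsilon'$ adds an error of norm at most $N^{O(1)}\varepsilon'$ at each depth. These errors pass through $O(\log N)$ stages whose coefficient matrices have norm at most one. Taking $\varepsilon'=\varepsilon N^{-C'}$, for a sufficiently large constant $C'$, gives accuracy $\varepsilon$ with $O(\log(N/\varepsilon))$ bits per scalar. ∎

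## References

[1] R. Nassif, C. Richard, A. Ferrari, and A. H. Sayed, "Diffusion LMS for multitask problems with local linear equality constraints," *IEEE Trans. Signal Process.*, vol. 65, 2017. arXiv:1610.02943.

[2] O. L. Frost, "An algorithm for linearly constrained adaptive array processing," *Proc. IEEE*, vol. 60, 1972.

[3] R. Nassif, S. Vlaski, and A. H. Sayed, "Adaptation and learning over networks under subspace constraints – Part II: Performance analysis," arXiv:1906.12250.

[4] D. Yarmoshik, A. Rogozin, N. Kiselev, D. Dorin, A. Gasnikov, and D. Kovalev, "Decentralized optimization with coupled constraints," arXiv:2407.02020.

[5] D. Yarmoshik, N. T. Nguyen, A. Rogozin, and A. Gasnikov, "Decentralized optimization with mixed affine constraints," arXiv:2602.04479.

[6] S. Segarra, A. G. Marques, and A. Ribeiro, "Distributed linear network operators using graph filters," arXiv:1510.03947.

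[7] M. Coutino, E. Isufi, and G. Leus, "Advances in distributed graph filtering," arXiv:1808.03004.

[8] D. Romero, S. Mollaebrahim, B. Beferull-Lozano, and C. Asensio-Marco, "Fast graph filters for decentralized subspace projection," arXiv:2011.07579.

[9] S. Mollaebrahim *et al.*, "Fast decentralized linear functions via successive graph shift operators," arXiv:1911.10070.

[10] S. Forster, G. Goranci, Y. P. Liu, R. Peng, X. Sun, and M. Ye, "Minor sparsifiers and the distributed Laplacian paradigm," arXiv:2012.15675.

[11] W. Eberly, M. Giesbrecht, P. Giorgi, A. Storjohann, and G. Villard, "Faster inversion and other black box matrix computations using efficient block projections," *Proc. ISSAC*, 2007. arXiv:cs/0701188.

[12] T. Kailath, S.-Y. Kung, and M. Morf, "Displacement ranks of matrices and linear equations," *J. Math. Anal. Appl.*, vol. 68, 1979.

[13] G. Heinig and F. Hellinger, "Displacement structure of pseudoinverses," *Linear Algebra Appl.*, vol. 197–198, 1994.

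[14] K. Casel, T. Friedrich, D. Issac, A. Niklanovits, and Z. Zeif, "Balanced crown decomposition for connectivity constraints," *Proc. ESA*, 2021. arXiv:2011.04528.

[15] T. Leighton and S. Rao, "Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms," *J. ACM*, vol. 46, 1999.

[16] F. T. Leighton, B. M. Maggs, and S. B. Rao, "Packet routing and job-shop scheduling in O(congestion + dilation) steps," *Combinatorica*, vol. 14, 1994.

[17] H. Räcke, "Minimizing congestion in general networks," *Proc. FOCS*, 2002.

[18] S. Chandrasekaran, M. Gu, and T. Pals, "A fast ULV decomposition solver for hierarchically semiseparable representations," *SIAM J. Matrix Anal. Appl.*, vol. 28, 2006.

[19] D. Peleg and V. Rubinovich, "A near-tight lower bound on the time complexity of distributed minimum-weight spanning tree construction," *SIAM J. Comput.*, vol. 30, 2000.

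[20] A. Das Sarma *et al.*, "Distributed verification and hardness of distributed approximation," *SIAM J. Comput.*, vol. 41, 2012.

[21] R. Kannan, S. Vempala, and A. Vetta, "On clusterings: Good, bad and spectral," *J. ACM*, vol. 51, 2004.

[22] O. Dekel, R. Gilad-Bachrach, O. Shamir, and L. Xiao, "Optimal distributed online prediction using mini-batches," *J. Mach. Learn. Res.*, vol. 13, 2012.
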